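# Exact Robust Solutions of Possibilistic Bottleneck Problems with an Asymptotically Optimal Number of Solver Calls

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bottleneck combinatorial optimization problem with $n$ elements, whose weights are unrelated fuzzy intervals, is studied. Let $k$ bound the size of a feasible solution. By results of Kasperski and Zieliński and of Averbakh, a best necessarily soft optimal solution can be found, up to a tolerance $\epsilon$, with $O(k\log\epsilon^{-1})$ calls to a solver for the deterministic problem. It is shown that $O(k+\log n)$ calls suffice to find it exactly, for profiles of any shape whose pairwise crossings can be computed. For $2\le k<n$, every algorithm that accesses the feasible solutions only through the solver needs $\Omega(k+\log n)$ calls, even if it is randomized and the data are trapezoidal. For trapezoidal weights and goal, the new algorithm runs in $O((k+\log n)(f(n)+n\log n))$ time, where $f(n)$ is the time of one call.

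*Keywords:* bottleneck combinatorial optimization, fuzzy interval, possibility theory, minmax regret, oracle complexity

## 1. Introduction

In a *bottleneck combinatorial optimization problem*, a family of feasible subsets of an $n$-element set is given, and a subset is judged by its largest element weight. Paths [1], assignments [2] and spanning trees [3] are the standard examples, and fast solvers exist for all of them. When the weights are ill-known, it is natural to reuse such a solver and to ask how many times it must be called. The answer depends on $n$ and on the largest size $k$ of a feasible solution.

If each weight is only known to lie in an interval, one usually minimizes the maximal regret. Averbakh [4] reduced this task to at most $k+2$ deterministic problems. Volgenant and Duin [5] obtained faster implementations for particular problems, including the bottleneck assignment and Steiner tree problems. Uncertainty given by a finite list of scenarios is treated in [6].

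Possibility theory [7] refines the interval model by grading the plausibility of the weights. A robust choice is then a *best necessarily soft optimal solution*, that is, one whose regret is most certain to be acceptable. This criterion is due to Inuiguchi and Sakawa [8]. Kasperski and Zieliński [9] applied it to bottleneck problems and gave two methods. The first is a bisection with tolerance $\epsilon$, which solves an interval problem at every step. Its stated cost is $O(n\log\epsilon^{-1})$ calls, and Averbakh's bound lowers this to $O(k\log\epsilon^{-1})$. The second method is exact, but it needs complete solutions of $n+1$ parametric problems, and no general bound on its running time is given. Exact optimality degrees of elements of matroids were computed earlier in [10]. We know of no better general bound than the one above.

In this paper we determine the number of calls up to a constant factor. A deterministic algorithm finds an exact solution with $O(k+\log n)$ calls (Theorem 1). It needs unrelated weights and computable crossings of pairs of profiles, but no assumption on the feasible solutions. For $2\le k<n$, no algorithm that treats the solver as a black box can do asymptotically better, even with randomization (Theorem 2). In this model the fuzzy problem is therefore no more expensive than a single interval problem when $k\ge\log n$, and it is strictly more expensive when $2\le k=o(\log n)$.

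The algorithm keeps multiplicative weights on the candidate optimal values. This device comes from searching with errors [11] and the weighted majority algorithm [12], and weighted medians were used in parametric search by Cole [13]. An additive bound of a similar form is known for finding a maximum with unary predicates [14]. The new ingredient is a partition of the elements, maintained by divisions and merges, through which work done at one possibility level counts at the others.

Section 2 fixes the model of computation, and Section 3 deals with interval weights. Section 4 contains the algorithm and the lower bound for fuzzy weights. The proofs are collected in the appendix.

## 2. Preliminaries

Let $|E|=n\ge2$, and let $\Phi$ be a nonempty family of nonempty subsets of $E$, each of size at most $k\le n$. For nonnegative weights $w_e$, the deterministic problem is

$$\mathcal{BP}:\qquad \min_{X\in\Phi}\max_{e\in X}w_e .$$

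A *call* submits a weight vector to a solver and receives an optimal solution in time $f(n)$. We have no control over how the solver breaks ties. One call also evaluates $\max_{Y\in\Phi}\min_{h\in Y}q_h$ for any numbers $q_h$, by using the weights $\max_e q_e-q_h$.

A *black-box algorithm* is given $E$ and the description of the uncertainty, but it learns about $\Phi$ only from calls. A randomized algorithm is *correct* if it succeeds with probability at least $2/3$ on every instance and for every solver. Running times count arithmetic operations and comparisons.

## 3. Bottleneck problems with interval-valued weights

Suppose that $w_e\in[\underline w_e,\overline w_e]$ for each $e\in E$. A *scenario* $S$ selects a weight $w_e(S)$ from every interval. Write $F(X,S)=\max_{e\in X}w_e(S)$ and $F^*(S)=\min_{Y\in\Phi}F(Y,S)$. The *deviation* of $X$ is $\delta_X(S)=F(X,S)-F^*(S)$. Its maximum over all scenarios is the *maximal regret* $\overline\delta_X$.

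Let $S_e^+$ put $e$ at its upper bound and all other elements at their lower bounds. Averbakh [4] proved that

$$\overline\delta_X=\max_{e\in X}\max\{0,\overline w_e-F^*(S_e^+)\}. \tag{1}$$

If $Y$ is optimal for the lower bounds, then raising the weight of an element outside $Y$ leaves the optimal value unchanged. Only the elements of $Y$ require separate calls, so $\overline\delta_X$ can be minimized with $k+2$ calls. The order of this bound cannot be improved.

**Proposition 1.** *Let $1\le k<n$. Every correct black-box algorithm for minimizing $\overline\delta_X$ makes at least $k/3$ calls in expectation on some instance. This holds even if a solution with $\overline\delta_X=0$ is promised to exist.*

PROOF. Given in Appendix A. □

## 4. Bottleneck problems with fuzzy-valued weights

### 4.1. The possibilistic model

We use the model of [9]. The weight of $e$ is a nonnegative fuzzy interval $\widetilde W_e$ with $\lambda$-cuts $[\underline w_e^\lambda,\overline w_e^\lambda]$. The left profile $\underline w_e^\lambda$ is nondecreasing in $\lambda$, and the right profile $\overline w_e^\lambda$ is nonincreasing. The weights are unrelated, so a scenario has possibility $\pi(S)=\min_e\mu_{\widetilde W_e}(w_e(S))$. Hence, for $\lambda>0$, the set $\Gamma^\lambda=\{S:\pi(S)\ge\lambda\}$ is the product of the $\lambda$-cuts.

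Acceptable deviations are described by a *fuzzy goal* $\widetilde G$. Its membership function is nonincreasing on $[0,\infty)$, equals $1$ at $0$, and has cuts $[0,\overline g^\lambda]$. The *degree of necessary soft optimality* of $X$ is

$$\mathrm N(\delta_X\in\widetilde G)=1-\sup_S\min\{\pi(S),\,1-\mu_{\widetilde G}(\delta_X(S))\}. \tag{2}$$

A best necessarily soft optimal solution maximizes (2). The goal $\{0\}$ gives the degree of necessary optimality. We call the data *trapezoidal* if all the profiles, including $\overline g^\lambda$, are linear in $\lambda$.

### 4.2. Computing the optimality degrees

Put $t_e(\lambda)=\overline w_e^\lambda-\overline g^{1-\lambda}$, which is a nonincreasing function of $\lambda$. For $e,h\in E$, define the *crossing*

$$d_{eh}=\sup\{\lambda\in(0,1):t_e(\lambda)>\underline w_h^\lambda\},$$

where $\sup\emptyset=0$. By monotonicity, for every $\lambda\in(0,1)$ other than $d_{eh}$,

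$$t_e(\lambda)>\underline w_h^\lambda\iff \lambda<d_{eh}. \tag{3}$$

We assume that a value of a profile, or a crossing, can be computed in constant time. This is true for trapezoidal data. The cost of these operations has no effect on the number of calls.

Let $c_{eh}=d_{eh}$ for $e\neq h$, let $c_{ee}=0$, and set

$$\lambda_e=\max_{Y\in\Phi}\min_{h\in Y}c_{eh}.$$

The following statement is the fuzzy counterpart of Averbakh's formula (1).

**Proposition 2.** *For every $X\in\Phi$ we have $\mathrm N(\delta_X\in\widetilde G)=1-\max_{e\in X}\lambda_e$.*

PROOF. Given in Appendix A. □

**Corollary 1.** *The degree of necessary soft optimality of $X$ can be computed exactly with $|X|$ calls. A best necessarily soft optimal solution can be computed exactly with $n+1$ calls.*

### 4.3. Choosing a robust solution

By Proposition 2, we have to find a solution attaining

$$\lambda^*=\min_{X\in\Phi}\max_{e\in X}\lambda_e .$$

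For a fixed $\lambda$, only $k$ elements need individual attention, as in Section 3. These elements change with $\lambda$, however, so a bisection over the crossings costs $O(k\log n)$ calls. To replace this product by a sum, we bound the numbers $\lambda_e$ for whole sets of elements at once.

#### 4.3.1. Levels and sets of elements

Let $\Lambda$ be a multiset of at most $2n^2$ numbers from $(0,1]$ that contains $1$ and every positive crossing. Its members are called *levels*. For a level $m$, let $m^-$ be the largest member of $\Lambda\cup\{0\}$ below $m$, and define

$$H_m=\Big\{e\in E:\max_{Y\in\Phi}\min_{h\in Y}d_{eh}\ge m\Big\}.$$

These sets are nested: $H_m\subseteq H_\ell$ if $\ell\le m$. Since $c_{eh}\le d_{eh}$, we also have

$$e\notin H_m\ \Longrightarrow\ \lambda_e\le m^-. \tag{4}$$

For nonempty $R\subseteq E$, put

$$\underline\lambda(R)=\max_{Y\in\Phi}\min_{h\in Y}\min_{e\in R}c_{eh},$$

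and let $\underline\lambda(\emptyset)=1$. This number is computed with one call. It cannot increase when $R$ grows, and it is at most $\lambda_e$ for each $e\in R$.

**Proposition 3.** *For every level $m$, the set $H_m$ can be found with one call. Moreover, there is a solution $Y_m\in\Phi$ that meets every set $R\subseteq H_m$ with $\underline\lambda(R)<m$.*

PROOF. Given in Appendix A. □

**Proposition 4.** *Given a nonempty list $e_1,\dots,e_r$ of distinct elements and a level $m$, two calls suffice to find an index $j$ and to certify one of the following statements, where $R'=\{e_1,\dots,e_j\}$ and $R''=\{e_{j+1},\dots,e_r\}$:*

- (A) $\underline\lambda(R'\setminus\{e_j\})\ge m$ *and* $\underline\lambda(R'')\ge m$;
- (B) $\underline\lambda(R')<m$ *and* $\underline\lambda(R'')<m$.

PROOF. Given in Appendix A. □

Either outcome is useful for some of the levels $\ell$ with $R'\cup R''\subseteq H_\ell$. If $\ell\le m$, outcome (A) shows that $\lambda_e\ge\ell$ for all but one element of the list. If $\ell\ge m$, outcome (B) gives two disjoint sets meeting $Y_\ell$, and there can be at most $k$ such sets. The algorithm chooses $m$ so that both outcomes help a constant fraction of the remaining levels, in a weighted sense.

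#### 4.3.2. The algorithm

The algorithm maintains the following objects.

- Bounds $a\le\lambda^*\le b$ and a solution $X^*$ with $\max_{e\in X^*}\lambda_e\le b$. The levels in $(a,b]$ are *alive*.
- A partition of $E$ into *groups*.
- Lower bounds $\rho_e\le\lambda_e$. To *settle* $e$ is to compute $\lambda_e$ and set $\rho_e=\lambda_e$.
- A positive *mass* $\omega(\ell)$ for each alive level. The total mass of the alive levels is $\Omega$.

To *divide* a group is to replace it by two parts. For each part $R$ we then compute $\underline\lambda(R)$ and replace $\rho_e$ by $\max\{\rho_e,\underline\lambda(R)\}$ for all $e\in R$.

The work is done in rounds, each of which begins by computing quantiles. For $1\le i\le499$, let $m_i$ be the smallest alive level such that the alive levels not exceeding $m_i$ have mass at least $i\Omega/500$. Put $m_{500}=\infty$, and write

$$p_1=m_{100},\qquad p_2=m_{200},\qquad p_3=m_{300},\qquad p_4=m_{400}.$$

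A group is *wide* if it meets $H_{p_4}$ and is not contained in $H_{p_3}$. The *class* of an element $e\in H_{p_3}$ is the largest $i\le499$ with $e\in H_{m_i}$. Finally, let $\theta=49/50$.

---

**Algorithm 1: Finding an exact best necessarily soft optimal solution**

Set $a=0$ and $b=1$, and obtain some $X^*\in\Phi$ by one call. Start with the single group $E$, all $\rho_e=0$, no settled element, and all masses equal to $2$.

While $a<b$, compute $m_i$ and $H_{m_i}$ for $1\le i\le499$, and carry out the following round.

1. If at least two groups are wide, merge two of them. Halve the masses in $[p_3,p_4]$, multiply the masses below $p_3$ by $\theta^{-4}$, and end the round.
2. If one group $R$ is wide, divide it into $R\cap H_{p_3}$ and $R\setminus H_{p_3}$. No group is now wide.
3. Find an optimal solution $X$ for the weights $\rho_e$. If $\max_{e\in X}\rho_e\ge p_1$, set $a=p_1$ and end the round.
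4. If $X\cap H_{p_4}$ has no unsettled element, set $X^*=X$ and $b=p_4^-$, and end the round.
5. Let $R$ be the group of an unsettled element of $X\cap H_{p_4}$. It is not wide, so $R\subseteq H_{p_3}$. List $R$ in order of nonincreasing class, and apply Proposition 4 with $m=p_2$.
   - In case (A), settle $e_j$, and replace $\rho_e$ by $\max\{\rho_e,p_2\}$ for the other $e\in R$. Multiply the masses in $[p_1,p_2]$ by $\theta$.
   - In case (B), divide $R$ into $R'$ and $R''$. Multiply the masses in $[p_2,p_3]$ by $\theta$. Double the masses in the open interval $(m_i,m_{i+1})$, where $i$ is the class of $e_j$.

Return $X^*$ and the degree $1-b$.

---

The algorithm does not need to know $k$.

**Theorem 1.** *Under the assumptions of Sections 4.1 and 4.2, Algorithm 1 returns a best necessarily soft optimal solution and its exact degree after $O(k+\log n)$ calls. It can be implemented in $O((k+\log n)(f(n)+n^2))$ time in general, and in $O((k+\log n)(f(n)+n\log n))$ time for trapezoidal data.*

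PROOF. Given in Appendix A. □

For paths, spanning trees and perfect matchings in a simple graph $G=(V,E)$, we may take $k<|V|$. An exact solution is thus obtained with $O(|V|)$ calls, regardless of the number of edges and the precision of the data.

### 4.4. A lower bound

Intervals are trapezoidal fuzzy intervals, so Proposition 1 accounts for the term $k$. The logarithmic term is needed as well, already when every solution has two elements. The proof uses a recursive construction, similar in spirit to those for the two-curve intersection problem [15].

**Theorem 2.** *Let $2\le k<n$. Every correct black-box algorithm for finding a best necessarily soft optimal solution makes at least*

$$\max\Big\{\frac k3,\ \frac16\Big\lfloor\log_3\frac n4\Big\rfloor\Big\}$$

*calls in expectation on some instance with trapezoidal data, $n$ elements and solutions of size at most $k$.*

PROOF. Given in Appendix A. □

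**Corollary 2.** *For $2\le k<n$, the worst-case number of calls needed by a black-box algorithm to find a best necessarily soft optimal solution is $\Theta(k+\log n)$, with or without randomization.*

## 5. Conclusions

We have shown that a robust solution of a bottleneck problem with unrelated fuzzy weights can be computed exactly with $O(k+\log n)$ calls to a deterministic solver. For $2\le k<n$, this order is optimal among black-box algorithms. Passing from intervals to fuzzy intervals therefore adds a logarithmic term to the cost, whereas bisection multiplies the cost by a logarithmic factor.

The constants in Algorithm 1 are large and have not been optimized, so the method of Corollary 1 is preferable for moderate $n$. The lower bounds do not apply to algorithms that exploit the structure of $\Phi$, and such algorithms may be faster for particular problems.

## Appendix A

**Proof (Proposition 1).** Take elements $e_0,e_1,\dots,e_k$. Give $e_1,\dots,e_k$ the interval $[0,1]$ and all other elements the interval $[0,0]$. Let $X_0=\{e_1,\dots,e_k\}$ and $X_i=(X_0\setminus\{e_i\})\cup\{e_0\}$. Consider the families $\Phi_0=\{X_0\}$ and $\Phi_i=\{X_0,X_i\}$ for $1\le i\le k$. In $\Phi_i$, the maximal regret of $X_i$ is $0$ and that of $X_0$ is $1$.

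Let the solver return $X_0$ whenever it is optimal. For the same random choices, the runs on $\Phi_0$ and $\Phi_i$ coincide until a call makes $e_i$ the unique heaviest element of $X_0$. The output is $X_0$ with probability at least $2/3$ on $\Phi_0$ and at most $1/3$ on $\Phi_i$. Hence, for each $i$, the run on $\Phi_0$ contains such a call with probability at least $1/3$. A call serves at most one index $i$, and the bound follows. □

**Proof (Proposition 2).** Let $\Pi_X$ be the supremum in (2). For $\lambda\in(0,1)$, say that $X$ is *beaten at* $\lambda$ if $\delta_X(S)>\overline g^{1-\lambda}$ for some $S\in\Gamma^\lambda$. This means that $\pi(S)\ge\lambda$ and $1-\mu_{\widetilde G}(\delta_X(S))>\lambda$. Therefore

$$\Pi_X>\lambda\ \Longrightarrow\ X\text{ is beaten at }\lambda\ \Longrightarrow\ \Pi_X\ge\lambda. \tag{A.1}$$

We claim that $X$ is beaten at $\lambda$ if and only if there are $e\in X$ and $Y\in\Phi$ with

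$$e\notin Y\quad\text{and}\quad t_e(\lambda)>\underline w_h^\lambda\ \text{ for all }h\in Y. \tag{A.2}$$

Given a scenario $S$ as above, choose a heaviest $e\in X$ and an optimal $Y$ under $S$. Then $w_e(S)-w_h(S)>\overline g^{1-\lambda}\ge0$ for all $h\in Y$, which gives (A.2). Conversely, if (A.2) holds, the scenario $S_e^+$ of $\Gamma^\lambda$ shows that $X$ is beaten.

Suppose that $\lambda$ is not a crossing. By (3), a pair satisfying (A.2) exists exactly when $\max_{e\in X}\lambda_e>\lambda$. Only finitely many values of $\lambda$ have been excluded, so (A.1) gives $\Pi_X=\max_{e\in X}\lambda_e$. □

**Proof (Proposition 3).** Put $m'=(m^-+m)/2$. By (3),

$$d_{eh}\ge m\iff t_e(m')>\underline w_h^{m'}. \tag{A.3}$$

Let $Y_m$ be optimal for the weights $\underline w_h^{m'}$. By (A.3), $e\in H_m$ if and only if $t_e(m')>\max_{h\in Y_m}\underline w_h^{m'}$. One call thus determines $H_m$, and $d_{eh}\ge m$ for all $e\in H_m$ and $h\in Y_m$.

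If $R\subseteq H_m$ is disjoint from $Y_m$, then $c_{eh}=d_{eh}\ge m$ for all $e\in R$ and $h\in Y_m$. Hence $\underline\lambda(R)\ge m$. □

**Proof (Proposition 4).** For $h\in E$, let $q_h$ be the least $i$ with $c_{e_ih}<m$, or $r$ if there is no such $i$. For $1\le j\le r$, we have $\underline\lambda(\{e_1,\dots,e_{j-1}\})\ge m$ if and only if some $Y\in\Phi$ has $q_h\ge j$ for all $h\in Y$. The largest such $j$ is $\max_{Y\in\Phi}\min_{h\in Y}q_h$, and one call finds it.

A second call gives $\underline\lambda(R'')$. If this number is at least $m$, then (A) holds. Otherwise $R''\ne\emptyset$, so $j<r$. The maximality of $j$ then gives $\underline\lambda(R')<m$, and (B) holds. □

**Proof (Theorem 1).** We prove correctness first. We then show that $\Omega$ decreases geometrically but cannot fall below $\theta^{2k}$ while a level is alive.

*Correctness.* For every group $R$ and every $e\in R$, the algorithm maintains

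$$\underline\lambda(R)\le\rho_e\le\lambda_e. \tag{A.4}$$

This holds initially, because $\underline\lambda(E)=0$. A merge cannot increase $\underline\lambda$, and a division restores (A.4) by definition. The increases in Step 5(A) are justified by Proposition 4.

In Step 3 we have $\lambda^*\ge\max_{e\in X}\rho_e$, so the update of $a$ is valid. In Step 4, each settled $e\in X$ has $\lambda_e=\rho_e<p_1\le p_4$, and each unsettled $e\in X$ lies outside $H_{p_4}$. By (4), $\max_{e\in X}\lambda_e\le p_4^-$. Thus

$$a\le\lambda^*\le\max_{e\in X^*}\lambda_e\le b$$

holds throughout. When $a\ge b$, the output is correct by Proposition 2.

*Decrease of the mass.* By the definition of the quantiles, each of the intervals

$$(a,p_1],\quad[p_1,p_2],\quad[p_2,p_3],\quad[p_3,p_4],\quad[p_4,b]$$

has mass at least $\Omega/5$. Each open interval $(m_i,m_{i+1})$ has mass at most $\Omega/500$. A round therefore changes the total mass as follows.

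- In Step 1, the change is at most $(\theta^{-4}-1)\Omega-\Omega/10<-\Omega/100$.
- In Steps 3 and 4, levels of mass at least $\Omega/5$ cease to be alive.
- In Step 5(A), the change is at most $-\Omega/250$.
- In Step 5(B), the doubled interval lies above $p_3$, since $i\ge300$. The change is at most $-\Omega/250+\Omega/500$.

Every round thus multiplies $\Omega$ by at most $1-1/500$.

*A lower bound on the masses.* Fix a level $\ell$ and a solution $Y_\ell$ as in Proposition 3. Call a group *mixed* if it meets both $H_\ell$ and $E\setminus H_\ell$. Call it *open* if it contains an unsettled element $e$ with $\rho_e<\ell$. Define the *price* of a group by

$$\psi(R)=\begin{cases}
2&\text{if }R\text{ is mixed},\\
\theta&\text{if }R\subseteq H_\ell,\ R\text{ meets }Y_\ell,\text{ and }R\text{ is open},\\
\theta^2&\text{if }R\subseteq H_\ell,\ R\text{ meets }Y_\ell,\text{ and }R\text{ is not open},\\
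1&\text{otherwise}.
\end{cases}$$

Let $\Psi$ be the product of the prices of all groups. At most $k$ groups meet $Y_\ell$, so $\Psi\ge\theta^{2k}$. We claim that

$$\omega(\ell)\ge\Psi\quad\text{at the start of every round in which }\ell\text{ is alive}. \tag{A.5}$$

Initially $\Psi\le2=\omega(\ell)$. For the induction we use two observations.

(i) Raising a bound $\rho_e$, or settling an element, does not increase any price. Indeed, it cannot make a group open.

(ii) A division does not increase $\Psi$ unless both parts are mixed, in which case it doubles $\Psi$. To see this, let $R$ be the divided group. If $R$ is mixed, its price is $2$, and a part that is not mixed has price at most $1$. If $R\subseteq H_\ell$ meets $Y_\ell$, then some part meets $Y_\ell$ and has price at most $\psi(R)$, while the other has price at most $1$. In the remaining cases all three prices equal $1$.

We now check each step.

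*Step 1.* Let $R_1$ and $R_2$ be the merged groups. Both meet $H_{p_4}$, and neither is contained in $H_{p_3}$.

- If $p_3\le\ell\le p_4$, then $R_1$, $R_2$ and their union are all mixed. So $\Psi$ is halved.
- If $\ell>p_4$, none of the three sets is contained in $H_\ell$, and their prices belong to $\{1,2\}$. The union is mixed only if $R_1$ or $R_2$ is mixed. So $\Psi$ does not increase.
- If $\ell<p_3$, both groups meet $H_\ell$, and again the union is mixed only if one of them is. A mixed union has price $2$ and replaces a product of at least $2\theta^2$. Any other union has price at most $1$ and replaces a product of at least $\theta^4$. So $\Psi$ grows by a factor of at most $\theta^{-4}$.

These are the factors applied to $\omega(\ell)$.

*Step 2.* If $\ell\le p_3$, the part $R\cap H_{p_3}$ is contained in $H_\ell$. If $\ell\ge p_3$, the other part is disjoint from $H_\ell$. By (ii), $\Psi$ does not increase.

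*Steps 3 and 4.* These steps change neither prices nor masses.

*Step 5.* The selected element $e$ is unsettled. It has $\rho_e<p_1$, because the round did not end in Step 3. By (A.4), $\underline\lambda(R)<p_1$. Since $R\subseteq H_{p_3}$, Proposition 3 gives

$$\psi(R)=\theta\quad\text{whenever }p_1\le\ell\le p_3. \tag{A.6}$$

In case (A), every element of $R$ ends up settled or with $\rho_e\ge p_2$. For $\ell\in[p_1,p_2]$, the price of $R$ therefore drops from $\theta$ to $\theta^2$. For other $\ell$ it does not increase, by (i).

In case (B), suppose first that $\ell\in[p_2,p_3]$. Both parts are contained in $H_\ell$ and have $\underline\lambda<p_2\le\ell$, so both meet $Y_\ell$. The product of their prices is at most $\theta^2$. By (A.6), $\Psi$ is multiplied by at most $\theta$.

For the other levels we use the order of the list. Every element of $R'$ has class at least $i$, so $R'\subseteq H_\ell$ if $\ell\le m_i$. Every element of $R''$ has class at most $i$, so $R''\cap H_\ell=\emptyset$ if $\ell\ge m_{i+1}$. Both parts can be mixed only if $m_i<\ell<m_{i+1}$, and then $\omega(\ell)$ is doubled. Together with (i) and (ii), this proves (A.5).

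*Number of calls.* We always have $b\in\Lambda\cup\{0\}$. At the start of a round $b>a\ge0$, so $b$ is an alive level. The initial mass is at most $4n^2$. If round $T$ is started, then (A.5) yields

$$\theta^{2k}\le\Omega\le4n^2(1-1/500)^{T-1}.$$

Hence $T\le1+21k+1000\ln(2n)$. A round makes at most $499$ calls for the sets $H_{m_i}$ and at most seven other calls. The total is $O(k+\log n)$.

*Running time.* Each round changes the masses on a constant number of intervals. On the sorted list of levels, the masses therefore form a step function with $O(T)=O(n)$ steps. Updating this function and finding the quantiles takes $O(n)$ operations and $O(1)$ selections and rank computations in $\Lambda$.

In general, let $\Lambda$ consist of $1$ and the positive crossings, sorted in $O(n^2\log n)$ time. The weights for any call can be prepared in $O(n^2)$ time. This gives the first time bound.

For trapezoidal data, consider the $2n$ lines $t_e(\lambda)$ and $\underline w_h^\lambda$. Let $\Lambda$ consist of $1$ and the abscissae in $(0,1)$ of the intersections of nonparallel pairs, with multiplicities. We keep this multiset implicit. The $j$th smallest intersection abscissa of $O(n)$ lines can be found in $O(n\log n)$ time by slope selection [16], with the usual symbolic perturbation for degenerate inputs. The rank of a given abscissa is obtained in the same time by counting inversions.

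It remains to prepare the weights for each call in $O(n\log n)$ time.

- The weights for $H_m$ and for Step 3 take linear time.
- For $\underline\lambda(R)$, including the case $R=\{e\}$, an element $h\in R$ receives the value $0$. Any other $h$ receives the crossing of $\underline w_h^\lambda$ with the lower envelope of the lines $t_e$, $e\in R$. We build the envelope once and use a binary search for each $h$.
- By (A.3), each $q_h$ in Proposition 4 is found by a binary search among the prefix minima of $t_{e_1}(m'),\dots,t_{e_r}(m')$. If $h=e_i$, the result is capped at $i$.

This gives the second time bound. □

**Proof (Theorem 2).** For the instances of Proposition 1 with the goal $\{0\}$, the degree (2) is $1$ if $\overline\delta_X=0$ and $0$ otherwise. This gives the bound $k/3$. For the second bound, put $D=\lfloor\log_3(n/4)\rfloor$ and $K=3^D$. We may assume that $D\ge1$.

*The instances.* Write each $x\in\{0,\dots,K-1\}$ with ternary digits $x_1,\dots,x_D$, the most significant first, and put

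$$y_x=\frac14\sum_{i:\,x_i\ne1}2^{-i}\in[0,1/4).$$

For each $x$, create two sets $A_x$ and $B_x$, each consisting of two new elements. The $\lambda$-cuts of their weights are

$$\begin{aligned}
A_x:&\quad[2K,\ 3K+y_x]\quad\text{and}\quad[2K,\ 3K+x+\tfrac12-K\lambda],\\
B_x:&\quad[K+y_x,\ 5K]\quad\text{and}\quad[K-x-1+K\lambda,\ 5K].
\end{aligned}$$

These are nonnegative trapezoidal fuzzy intervals. The remaining $n-4K$ elements belong to no solution. The goal is the interval $[0,2K]$.

For $z\in\{0,\dots,K-1\}$, the family $\Phi_z$ contains $A_z$ and $B_z$. For $x\ne z$, let $i$ be the first position at which $x$ and $z$ differ. Then $\Phi_z$ also contains

- both $A_x$ and $B_x$ if $z_i=1$;
- $A_x$ if $x_i=1$ and $z_i=0$;
- $B_x$ if $x_i=1$ and $z_i=2$.

It contains no other sets. In the first case $y_x>y_z$, in the second $x>z$, and in the third $x<z$.

*The unique best solution in $\Phi_z$ is $A_z$.* Say that $Y$ beats $X$ at $\lambda$ if (A.2) holds for some $e\in X$. Each $B_x$ is beaten at every $\lambda$ by every other solution. No set $A_x$ beats another set $A_{x'}$. With $s=K\lambda$, the set $B_{x'}$ beats $A_x$ exactly when

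$$\max\{y_x,\ x+\tfrac12-s\}>\max\{y_{x'},\ s-x'-1\}. \tag{A.7}$$

Take $s=z+\frac12$ and $x=z$. The left side of (A.7) equals $y_z$. Every $B_{x'}\in\Phi_z$ has $y_{x'}\ge y_z$ or $x'<z$, so the right side is at least $y_z$. Hence $A_z$ is not beaten.

Now take $s=z+\frac34$ and $x'=z$. The right side equals $y_z$. Every other $A_x\in\Phi_z$ has $y_x>y_z$ or $x>z$, so the left side exceeds $y_z$. Hence all solutions other than $A_z$ are beaten. By (A.1),

$$\Pi_{A_z}\le\frac{z+1/2}{K}<\frac{z+3/4}{K}\le\Pi_X\qquad\text{for all }X\in\Phi_z\setminus\{A_z\}.$$

*Counting the calls.* Choose $z$ uniformly at random. Let the solver break ties by a fixed order of the $2K$ sets. We simulate the solver while exposing the digits of $z$ from left to right. The exposed prefix determines whether $A_x$ and $B_x$ belong to $\Phi_z$, unless $x$ begins with that prefix and the prefix is shorter than $D$.

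To answer a call, consider the sets not yet excluded from $\Phi_z$. Take the first of them, ordered by weight in the call and then by the fixed order. If this set is known to belong to $\Phi_z$, return it. Otherwise expose one more digit and repeat.

By the definition of $\Phi_z$, one of the three values of the new digit puts the set under consideration into $\Phi_z$. That value ends the call. So each exposed digit ends the current call with conditional probability at least $1/3$. If $Q$ is the number of calls and $M$ is the number of exposed digits, then $\mathbb E[Q]\ge\mathbb E[M]/3$.

The algorithm's view depends only on its random choices and the exposed digits. If it stops with $M<D$, the remaining digits are still uniform, and its output is $A_z$ with conditional probability at most $1/3$. Correctness gives

$$\tfrac23\le\Pr[M=D]+\tfrac13\Pr[M<D],$$

so $\Pr[M=D]\ge1/2$. Therefore $\mathbb E[Q]\ge D/6$, and the same bound holds for at least one fixed $z$. □
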